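\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{myth}{Theorem}
\newtheorem{mylem}{Lemma}
\newtheorem{mydef}{Definition}
\newtheorem{myprop}{Proposition}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Accuracy of Differentially Private Rank Aggregation: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Noise that protects a histogram of rankings may also change the aggregated ranking. Shang, Wang, Cuff and Kulkarni bounded the probability of such a change for all positional rules and uniformly distributed profiles, using Webb's theorem on sections of the simplex. This paper gives a short, self-contained proof in which one application of Jensen's inequality replaces the geometry. As printed, their statement fails under very heavy noise. We show that it holds exactly when the error rate is at most one half, and we prove it in all of those cases with the original constants. The argument also improves the decay in the number of voters from $O(\sqrt{\ln N}/N)$ to $O(1/N)$.
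\end{abstract}

\section{Introduction}

\noindent Elections, surveys and recommender systems merge many individual rankings into one, and the people who supply these rankings often want them kept confidential. Differential privacy offers such protection by perturbing the published statistics \cite{dwork}. It is then natural to ask how often the perturbation changes the outcome.

In \cite{shang}, Shang, Wang, Cuff and Kulkarni studied this question for Gaussian noise added to the histogram of rankings. Consider a positional rule with $M\ge3$ candidates, $N$ voters, privacy parameters $(\epsilon,\delta)$ and a uniformly distributed profile. Their main result \cite[Theorem 2]{shang} states that, for all $\tau>0$, the error rate satisfies
\begin{equation}\label{eqn:target}
P_e\le\binom M2\frac{M!-1}{\sqrt2}\,\tau
+Q\left(\frac{\epsilon N\tau}{\sqrt{2\ln(2/\delta)}}\right),
\end{equation}
where $Q$ is the standard normal tail function. Later papers treat other mechanisms and other measures of accuracy, such as the quality of the consensus ranking \cite{hay,alabi} and the margin needed to preserve the winner \cite{hillebrand}. We know of no other proof of (\ref{eqn:target}).

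The argument in \cite{shang} splits the simplex of profiles into a region close to a tie and a region far from all ties. It compares the cross sections in the first region with a central one. It then invokes Webb's theorem \cite{webb}, which identifies the largest central section of a regular simplex. Dirksen \cite{dirksen} shortened the proof of that theorem, and further proofs appear in \cite{melbourne,brazitikos}.

We need neither the two regions nor any cross section. A uniform profile is a vector of independent exponential variables divided by its sum. By convexity, dividing by the \emph{expected} sum instead can only raise the probability that noise swaps two candidates. Once the coordinates are independent, this probability is easy to bound. The paper contributes the following:

\begin{itemize}
\item A short proof of (\ref{eqn:target}) is given for all $\tau>0$ whenever $P_e\le1/2$. Its tools are Jensen's inequality and Fourier inversion on the line.
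\item The condition $P_e\le1/2$, which is absent from \cite{shang}, is shown to be necessary, and an example violating it is given. The proof therefore covers every case in which the original statement is true.
\item The unconditional bound $P_e=O(1/N)$ is obtained for fixed $M$, $\epsilon$ and $\delta$.
\end{itemize}

Section II fixes the model, and Section III contains the proofs. Section IV works out the Borda count, and Section V concludes.

\section{Differential Privacy in Rank Aggregation}

\subsection{Rank Aggregation: Definitions and Notations}

\noindent We use the model of \cite{shang}. The $M\ge3$ candidates have $n=M!$ strict rankings, which index the coordinates of $\mathbb R^n$. Write $r(a)$ for the position of candidate $a$ in the ranking $r$. A \emph{positional rule} $g$ is given by weights $1=s_1\ge\dots\ge s_M=0$. On input $x\in\mathbb R^n$, it orders the candidates by their scores
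$$S_a(x)=\sum_r s_{r(a)}x_r .$$
Ties will have probability zero, so the way they are broken is irrelevant.

\subsection{The Privacy Preserving Algorithm}

\noindent Let $q$ be the histogram of the $N$ ballots, and let $\epsilon>0$ and $0<\delta<1$. The algorithm of \cite{shang}, an instance of the Gaussian mechanism \cite{dwork}, adds independent centered normal noise of variance $2\ln(2/\delta)/\epsilon^2$ to each entry of $q$. Scaling does not affect $g$, so we divide by $N$. The true profile becomes $v=q/N$ and the released one becomes $v+\omega$, where
$$\omega\sim\mathcal N(0,\hat\sigma^2I_n),\qquad
\hat\sigma=\frac{\sqrt{2\ln(2/\delta)}}{\epsilon N}.$$
As in \cite{shang}, $v$ is taken to be independent of $\omega$ and uniform on the \emph{rank simplex}
$$\mathcal V=\Big\{v\in[0,\infty)^n:\ \sum_r v_r=1\Big\}.$$

\begin{mydef}
The error rate is $P_e=\Pr[g(v+\omega)\ne g(v)]$.
\end{mydef}

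\section{General Error Bounds}

\noindent We first describe the scores and the profile in a convenient form. Two lemmas then give the main theorem, after which we examine the limits of light and heavy noise.

\subsection{Probabilistic Perspective of Positional Ranking Systems}

\noindent Fix two candidates $a\ne b$, and let $\beta$ be the unit vector in the direction of the nonzero vector $(s_{r(a)}-s_{r(b)})_r$. The order of $a$ and $b$ in $g(x)$ is decided by the sign of $\beta\cdot x$. Exchanging $a$ and $b$ pairs off the rankings and negates the coordinates of $\beta$. These coordinates can therefore be listed as
\begin{equation}\label{eqn:pairs}
\pm\gamma_1,\dots,\pm\gamma_{n/2},\qquad\text{with }\sum_k\gamma_k^2=\frac12 .
\end{equation}

Let $X=(X_r)_r$ consist of $n$ independent exponential variables of mean one. Put $T=\sum_rX_r$, so that $\E T=n$. The next fact is classical.

\begin{myprop}\label{prop:exp}
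The vector $X/T$ is uniform on $\mathcal V$ and independent of $T$.
\end{myprop}

\begin{proof}
Substitute $x=tv$ with $t>0$ and $v\in\mathcal V$. In the coordinates $(t,v_1,\dots,v_{n-1})$ the Jacobian is $t^{n-1}$. The density $e^{-\sum_r x_r}$ becomes $t^{n-1}e^{-t}$, which does not involve $v$.
\end{proof}

From now on we take $v=X/T$, with $X$ independent of $\omega$.

\subsection{An Upper Bound on the General Error Rate}

\begin{mylem}\label{lem:density}
The variable $Y=\beta\cdot X$ has a density bounded by $1/\sqrt2$.
\end{mylem}

\begin{proof}
Each $X_r$ has characteristic function $(1-it)^{-1}$. By (\ref{eqn:pairs}), the characteristic function of $Y$ satisfies
$$0<\phi(t)=\prod_k\frac1{1+\gamma_k^2t^2}\le\frac1{1+t^2/2},$$
because $\prod_k(1+u_k)\ge1+\sum_ku_k$ for $u_k\ge0$. By Fourier inversion, $Y$ has a density bounded by
\[
\frac1{2\pi}\int_{\mathbb R}\phi(t)\,dt
\le\frac1{2\pi}\int_{\mathbb R}\frac{dt}{1+t^2/2}=\frac1{\sqrt2}.\qedhere
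\]
\end{proof}

\begin{mylem}\label{lem:linear}
Every positional rule satisfies
$$P_e\le\binom M2\frac{n\hat\sigma}{\sqrt\pi}.$$
\end{mylem}

\begin{proof}
Since $\beta\cdot\omega\sim\mathcal N(0,\hat\sigma^2)$, the probability given $v$ that the noise swaps $a$ and $b$ is $Q(|\beta\cdot v|/\hat\sigma)$. We have $|Y|=T|\beta\cdot v|$, so Proposition \ref{prop:exp} gives
$$|\beta\cdot v|=\E\big[\,|Y|/n\ \big|\ v\,\big].$$
The function $Q$ is convex on $[0,\infty)$, and $\int_0^\infty Q(u)\,du=1/\sqrt{2\pi}$. By the conditional Jensen inequality and Lemma \ref{lem:density}, the probability of a swap is
\begin{align}
\E\,Q\left(\frac{|\beta\cdot v|}{\hat\sigma}\right)
&\le\E\,Q\left(\frac{|Y|}{n\hat\sigma}\right)\label{eqn:jensen}\\
&\le\frac1{\sqrt2}\int_{\mathbb R}Q\left(\frac{|y|}{n\hat\sigma}\right)dy
=\frac{n\hat\sigma}{\sqrt\pi}.\notag
\end{align}
The ranking changes only if one of the $\binom M2$ pairs is swapped, so the union bound completes the proof.
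\end{proof}

\begin{myth}\label{thm:main}
For every positional rule, all $M\ge3$, $N$, $\epsilon$, $\delta$, and every $\tau>0$,
\begin{equation}\label{eqn:main}
P_e\le\binom M2\frac{M!-1}{\sqrt2}\,\tau
+2P_e\,Q\left(\frac{\epsilon N\tau}{\sqrt{2\ln(2/\delta)}}\right).
\end{equation}
Consequently, (\ref{eqn:target}) holds for all $\tau>0$ if and only if $P_e\le1/2$.
\end{myth}

\begin{proof}
Let $K=\binom M2(n-1)/\sqrt2$. Since $n/(n-1)\le6/5<\sqrt{\pi/2}$, Lemma \ref{lem:linear} gives $P_e\le K\hat\sigma$. The standard normal density is below $1/2$, so
\begin{equation}\label{eqn:Q}
1\le u+2Q(u)\qquad\text{for all }u\ge0 .
\end{equation}
Take $u=\tau/\hat\sigma$ and multiply by $P_e$. This gives $P_e\le K\tau+2P_eQ(\tau/\hat\sigma)$, which is (\ref{eqn:main}).

If $P_e\le1/2$, then (\ref{eqn:main}) implies (\ref{eqn:target}). Conversely, letting $\tau\to0$ in (\ref{eqn:target}) gives $P_e\le1/2$.
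\end{proof}

\emph{Remark}: One can apply (\ref{eqn:target}) without knowing $P_e$. It always holds for $\tau\ge\hat\sigma$, because $P_e\le K\hat\sigma$. It also holds for every $\tau$ as soon as its right side is below $1/2$ for one $\tau$. Indeed, if $P_e>1/2$, then dividing (\ref{eqn:main}) by $2P_e$ shows that the right side of (\ref{eqn:target}) is never below $1/2$.

\emph{Remark}: The individual tools are known. The exponential variables and their characteristic function come from \cite{webb} and \cite{shang}. The idea of pairing opposite coordinates is also in \cite{shang}. There each ranking is paired with its reversal, which works for Borda count but not for plurality, so we exchange $a$ and $b$ instead. The integral in Lemma \ref{lem:density} is the Meyer--Pajor integral for sections of the cross-polytope \cite{meyer}, and we claim no novelty for its bound. The product inequality is also the key step of \cite{dirksen}, where it is applied to a residue formula. The use of Proposition \ref{prop:exp} to pass to independent coordinates is familiar from \cite{schechtman}, and averaging out a radial factor by Jensen's inequality is a standard device.

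The simplification lies in applying this device to the swap probability in (\ref{eqn:jensen}). Although $y\mapsto Q(|y|)$ is not convex on $\mathbb R$, multiplication by $T$ never changes the sign of $\beta\cdot v$, so convexity on a half-line suffices. As a result, the density of $\beta\cdot v$, to which all the geometry in \cite{shang} is devoted, is never needed.

\subsection{Asymptotic Error Rate}

\noindent The next statement contains \cite[Theorem 3]{shang} and removes the factor $\sqrt{\ln N}$ from the rate in \cite[Eq.~(27)]{shang}.

\begin{myth}
Every positional rule satisfies
$$P_e\le\binom M2\frac{M!}{\epsilon N}\sqrt{\frac{2\ln(2/\delta)}{\pi}} .$$
In particular, $P_e\to0$ as $N\to\infty$ with $M$, $\epsilon$ and $\delta$ fixed.
\end{myth}

\begin{proof}
Insert the value of $\hat\sigma$ in Lemma \ref{lem:linear}.
\end{proof}

At the other extreme, heavy noise makes the output almost uniform, so the case $P_e>1/2$ does occur.

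\begin{myprop}\label{prop:lower}
Every positional rule satisfies
$$P_e\ge1-\frac1{M!}-\frac1{2\hat\sigma}.$$
\end{myprop}

\begin{proof}
Relabeling the candidates permutes the coordinates of $\omega$, so $g(\omega)$ is uniform on the $M!$ rankings. Fix $v\in\mathcal V$ and put $u=\|v\|_2/(2\hat\sigma)\le1/(2\hat\sigma)$. The density of $v+\omega$ exceeds that of $\omega$ exactly on the half-space $\{x:x\cdot v>\|v\|_2^2/2\}$. The two laws give this set probabilities $1-Q(u)$ and $Q(u)$. By (\ref{eqn:Q}), their total variation distance is $1-2Q(u)\le u$. Hence $g(v+\omega)=g(v)$ with probability at most $1/M!+1/(2\hat\sigma)$. Now average over $v$.
\end{proof}

\emph{Remark}: Take $M=3$, $N=10$, $\epsilon=0.1$ and $\delta=0.01$. Then $\hat\sigma=\sqrt{2\ln200}>3$, so $P_e>2/3$ by Proposition \ref{prop:lower}. At $\tau=0.01$, however, the right side of (\ref{eqn:target}) is at most $0.15/\sqrt2+1/2<0.61$. The unrestricted statement in \cite{shang} is thus false.

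The failure comes from \cite[Eq.~(18)]{shang}, which bounds the chance of crossing any boundary by the chance of crossing a single one. A union bound at that step would multiply the $Q$ term of (\ref{eqn:target}) by $\binom M2$. That corrected inequality also follows from (\ref{eqn:main}), for all parameters, since $2P_e\le2$.

\section{A Numerical Example}

\noindent For a known rule, the integral in Lemma \ref{lem:density} can be evaluated exactly. We illustrate this with the example of \cite{shang}, Borda count on three candidates. With the rankings ordered as $abc$, $acb$, $cab$, $cba$, $bca$, $bac$,
$$\beta=(1,2,1,-1,-2,-1)/\sqrt{12},$$
and the other pairs of candidates give permutations of this vector. For $t=\sqrt{12}\,u$,
\begin{align*}
\phi(t)&=\frac1{(1+u^2)^2(1+4u^2)}\\
&=\frac{16/9}{1+4u^2}-\frac{4/9}{1+u^2}-\frac{1/3}{(1+u^2)^2}.
\end{align*}
The integral over $u\in\mathbb R$ is $5\pi/18$, so the density of $Y$ is at most $5\sqrt3/18$. Using this in place of $1/\sqrt2$ in the proof of Lemma \ref{lem:linear} gives
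\begin{equation}\label{eqn:borda}
P_e\le5\sqrt{6/\pi}\;\hat\sigma .
\end{equation}

For $N=2000$, $\epsilon=0.1$ and $\delta=5\times10^{-4}$, we have $\hat\sigma\approx0.0204$. The best choice of $\tau$ in (\ref{eqn:target}) gives a bound of about $0.37$. Lemma \ref{lem:linear} gives about $0.21$, and (\ref{eqn:borda}) gives about $0.14$.

\section{Conclusions}

\noindent The error bound of Shang, Wang, Cuff and Kulkarni follows from Jensen's inequality and a one-dimensional integral, with no appeal to the geometry of simplex sections. It holds for all $\tau>0$ precisely when the error rate is at most one half, while (\ref{eqn:main}) holds without restriction. The same argument shows that, for fixed privacy parameters and a fixed number of candidates, the error rate of every positional rule is $O(1/N)$.

\end{document}
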